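# Beyond Slow Evolution: A Spectrally Faithful Fourier Transform for Every Temporal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The Evolving Graph Fourier Transform (EFT) of Bastos et al. (2024) changes basis in each snapshot of a temporal graph and then transforms each resulting channel in time. It is meant to replace the eigenbasis of the joint Laplacian, but its guarantee requires slow evolution and eigenvalue gaps. We prove that this two-stage architecture works without either assumption. Every temporal graph has an orthogonal two-stage transform that diagonalizes its joint Laplacian up to a universal multiplicative constant. The constant is independent of the number of vertices $N$, the number of snapshots $T$, the edge weights and the rate of change. Applying the transform takes $O(N^2T+NT\log T)$ operations, as for EFT. The underlying result is a decoupling theorem: a one-dimensional discrete Schrödinger operator with any nonnegative matrix potential is spectrally equivalent, in a suitable moving frame, to a direct sum of scalar ones. We also show that keeping either the snapshot eigenbases or the DFT makes such a guarantee impossible.

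## 1 Introduction

The variation of a signal on a temporal graph is measured by a joint Laplacian, which penalizes differences along edges and across consecutive times. Its eigenbasis is the natural Fourier basis. For a static graph, this basis factors into a vertex transform followed by a time transform. The factorization makes it cheap to apply and gives each coefficient a vertex index and a time index.

Bastos et al. (2024) asked whether this structure survives when the edges change. Their EFT uses the eigenbasis of each snapshot, followed by the discrete Fourier transform (DFT). Their bound on its distance from the joint eigenbasis is proportional to the rate of change, grows with $N$ and $T$, and involves inverse eigenvalue gaps. Yet consecutive snapshots of a messaging or transaction network may share no edges. Moreover, an additive error says little about the lowest frequencies, which matter most in denoising and compression.

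We therefore ask for *relative* accuracy on *every* temporal graph. There is no evident reason for this to be possible, since the snapshots can be unrelated, noncommuting matrices of any size. Our starting point is that the diagonal blocks of the Green's function always evolve slowly in suitable coordinates, even when the graph does not.

Our contributions are the following:

- We prove that the joint Laplacian decouples into $N$ scalar channels up to an absolute constant (Theorem 1).
- We construct a fast orthogonal two-stage transform with the same guarantee (Theorem 2). Its compaction and denoising errors are optimal up to a constant (Corollary 1). Signed and magnetic Laplacians are covered, which addresses the signed and directed graphs left open by Bastos et al.
- We show that both stages of EFT must change, that the transform must use future snapshots, and that the constant cannot approach one (Proposition 1).

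The results are theoretical. The constant given by the proof is large and has not been optimized.

## 2 Related Work

**Spectral Transforms for Temporal Graphs:** The joint Fourier transform (Loukas & Foucard, 2016; Grassi et al., 2018) is exact for static graphs. Villafañe-Delgado & Aviyente (2017) summarize a changing graph by a single basis. EFT is the closest work to ours, and we take its architecture and target operator. That operator is also studied as the supra-Laplacian (Kuncheva & Kounchev, 2023; Froyland et al., 2024). Structured eigensolvers (Vogel et al., 2016) already handle banded matrices in time nearly linear in $T$, but their multilevel factorizations do not separate vertices from time.

**Schrödinger Operators:** The joint Laplacian is a Schrödinger operator whose potential is the sequence of snapshots. For scalar potentials, diagonalization up to constants is a theme of Fefferman (1983). In one dimension, a rough scalar potential can be replaced by a local length scale, such as Otelbaev's function (see Fulsche & Nursultanov, 2020) or the diagonal of the Green's function (Davies & Harrell, 1987). Lemma 1 is a noncommutative version of the latter idea. For matrix potentials, Dall'Ara (2014) shows that natural analogues of scalar criteria fail. Davey & Isralowitz (2022) prove Fefferman–Phong inequalities in dimension at least three, under reverse Hölder and related hypotheses. We know of no earlier decoupling theorem for arbitrary nonnegative matrix potentials.

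**Borrowed Tools:** The Schur complement recursions below are classical (Meurant, 1992), as is the transport of bases along projections (Kato, 1966). Cutting a spectrum that has no gap is a familiar device for almost commuting matrices (Davidson, 1985; Hastings, 2009). Our time stage uses the local cosine bases of Malvar (1990) and Coifman & Meyer (1991).

## 3 Preliminaries

**Joint Laplacian:** As in EFT, time is the ring $\mathbb Z_T$, with $T\ge3$. The snapshots $L_t$ are arbitrary positive semidefinite $N\times N$ matrices over $\mathbb R$ or $\mathbb C$. All constructions are over the same field, so "unitary" means orthogonal in the real case. The joint Laplacian $L_{\mathcal J}$ is defined by

$$S(x)=x^*L_{\mathcal J}x=\sum_{t\in\mathbb Z_T}\Big(|x_{t+1}-x_t|^2+x_t^*L_tx_t\Big).$$

**Two-Stage Transforms:** A *frame* is a sequence of unitary $N\times N$ matrices $U_t$. It splits a signal into *channels* $f_k(t)=(U_t^*x_t)_k$. We write $x^{(k)}$ for the signal obtained by erasing all channels except the $k$-th. A *two-stage transform* is a map $\Psi x=(\Phi_kf_k)_{k\le N}$, where each $\Phi_k$ is a unitary $T\times T$ matrix. EFT is the case in which $U_t$ diagonalizes $L_t$ and every $\Phi_k$ is the DFT.

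**Distortion:** The distortion of $\Psi$ is the least $\kappa\ge1$ for which some diagonal $D\succeq0$ satisfies

$$D\preceq\Psi L_{\mathcal J}\Psi^*\preceq\kappa D.$$

It is infinite if no such $\kappa$ exists. Distortion one means exact diagonalization.

**Common Notations:** The symbols $\lesssim$ and $\asymp$ hide absolute constants only. Matrix norms are operator norms, and $1_E(G)$ is the spectral projection of $G$ on $E$. A *basis* of an orthogonal projection is a matrix whose columns are an orthonormal basis of its range. We put $\mu(g)=1/(g(1+g))$.

## 4 Theoretical Framework: A Green's Function Perspective

We first summarize the future and the past of each snapshot. With $h(X)=I-(I+X)^{-1}$, consider the periodic recursions

$$F_t=h(L_{t+1}+F_{t+1}),\qquad P_t=h(L_{t-1}+P_{t-1}).\tag{1}$$

On positive semidefinite matrices, $h$ is continuous, order preserving and bounded by $I$. Iteration from zero therefore increases to solutions with $0\preceq F_t,P_t\prec I$. Define

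$$M_t=P_t+L_t+F_t,\qquad G_t=M_t^{-1}.$$

The matrix $G_t$ is a diagonal block of the Green's function of the periodically extended graph. Informally, its eigenvalues are the times over which different vertex patterns can persist. For a static graph $L$, one has $M_t=(L^2+4L)^{1/2}$, and $\mu(G_t)\asymp L$ on the range of $L$.

**Lemma 1 (Slow form of the energy).** *Suppose the $L_t$ have no common null vector. Then every $M_t$ is invertible. Let $W_t$ be the unitary polar factor of $(I-F_t)G_t$, and put $G_t'=W_t^*G_{t+1}W_t$. Then:*

1. $S(x)\asymp\sum_t\big(|x_{t+1}-W_tx_t|^2+x_t^*\mu(G_t)x_t\big)$.
2. $\|G'_t-G_t\|\le2$.
3. *For $\alpha\ge1$ and $\beta\ge2\alpha$,*
$$\|1_{[0,\alpha]}(G_t')\,1_{[\beta,\infty)}(G_t)\|\le9\,\alpha^{1/2}\beta^{-3/2}.$$
*The same holds with $G_t$ and $G'_t$ exchanged.*

Part 2 supplies the slow variation that EFT has to assume: an eigenvalue of size $g$ needs order $g$ steps to double. Part 3 says that distant scales interact weakly. This lets us treat all scales together without a logarithmic loss.

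**Theorem 1 (Decoupling).** *For all snapshots $L_t\succeq0$ there are a frame, potentials $\mu_k(t)\ge0$ and signs $\sigma_k=\pm1$ such that, for every signal $x$,*

$$S(x)\asymp\sum_{k=1}^Nq_k(f_k),\qquad q_k(f)=\sum_{t=0}^{T-1}\Big(|f(t+1)-f(t)|^2+\mu_k(t)|f(t)|^2\Big),$$

*where $f(T)$ means $\sigma_kf(0)$. Each $\mu_k$ is either constant or equal to $\mu\circ g_k$, where $g_k$ is $2$-Lipschitz on $\mathbb Z_T$ and $0<g_k\lesssim T$.*

Both results are proved in Appendix A.

## 5 Constructing the Transform

The vertex stage is the frame of Theorem 1. For a channel with constant potential, the time stage is a periodic or antiperiodic Fourier transform. For the other channels, it is a local cosine transform whose window at time $t$ has length comparable to $1+g_k(t)$.

**Theorem 2.** *There is an absolute constant $C$ such that every sequence of snapshots $L_t\succeq0$ has a two-stage transform $\Psi$ and a diagonal matrix $D$ with*

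$$\boxed{D\preceq\Psi L_{\mathcal J}\Psi^*\preceq C\,D.}$$

*Both $\Psi$ and $\Psi^{-1}=\Psi^*$ can be applied in $O(N^2T+NT\log T)$ operations. They can be constructed, together with $D$, in $O(N^3T\log T)$ operations.*

Operations are counted in exact arithmetic. Fixed scalar functions have unit cost, and a Schur or singular value decomposition has cubic cost, as eigendecompositions do in Bastos et al. We make no claim about rounding errors.

Each basis signal is a moving vertex pattern multiplied by a (windowed) sinusoid of some frequency $\omega$. Its entry in $D$ is $2-2\cos\omega$ plus a number comparable to $\mu_k$ on the window. As for static graphs, the joint frequency is thus a temporal frequency plus an effective vertex frequency.

## 6 Results and Discussion

The statements in this section are proved in Appendix B.

**Compaction and Denoising:** Bastos et al. test these two properties experimentally. For the new transform they hold on every temporal graph. Let $\lambda_n$ and $d_n$ be the eigenvalues of $L_{\mathcal J}$ and $D$, in increasing order.

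**Corollary 1.** *The transform of Theorem 2 has the following properties.*

1. *For every $n$, $d_n\le\lambda_n\le Cd_n$.*
2. *If $\hat x$ keeps only the coefficients belonging to $d_1,\dots,d_n$, then $\lambda_{n+1}|x-\hat x|^2\le C\,S(x)$. When $\lambda_{n+1}>0$, no $n$-dimensional subspace achieves this for all $x$ with a constant below one.*
3. *Let $x$ be a centered Gaussian signal with precision $\gamma L_{\mathcal J}+\eta I$, where $\gamma,\eta>0$, observed in standard white Gaussian noise. Multiplying coefficient $n$ by $(1+\eta+\gamma d_n)^{-1}$ gives a mean squared error at most $C$ times that of the best estimator.*

**Irregular Timestamps:** The decoupling does not depend on uniform or periodic time.

**Corollary 2.** *Give the term $|x_{t+1}-x_t|^2$ in $S$ an arbitrary weight $c_t\ge0$. A two-stage transform with distortion bounded by an absolute constant still exists.*

The choice $c_{T-1}=0$ gives time with free ends. In Corollary 2 the time stage diagonalizes scalar cyclic tridiagonal matrices, and we do not claim the operation counts of Theorem 2.

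**Necessity of the Design:** None of the departures from EFT can be undone.

**Proposition 1.**

1. *For every even $T$ and every $\varepsilon>0$, there is a temporal graph on three vertices for which any frame of snapshot eigenvectors gives distortion at least $1/(12\varepsilon)$, whatever the time stage.*
2. *For every even $T$, there is a temporal graph on two vertices for which the DFT as time stage gives distortion at least $1+T/2$, whatever the frame.*
3. *No rule that chooses $U_t$ from $L_0,\dots,L_t$ alone has finite distortion on all temporal graphs.*
4. *If the snapshots do not all commute, the infimum of the distortion over two-stage transforms exceeds one.*

## 7 Conclusion

The factorization of the joint Fourier transform into a vertex stage and a time stage survives arbitrary changes of the graph, at the price of a constant factor in frequency. The vertex stage should follow the Green's function, and the time stage should adapt its windows to it. The best constant remains unknown, and a numerically stable implementation is left for future work.

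## A Theoretical Proofs

Throughout, $|v|_t^2=v^*\mu(G_t)v$. Since $(1+g)^{-2}\le\mu(g)$,

$$|(I+G_t)^{-1}v|\le|v|_t.\tag{2}$$

### A.1 Proof of Lemma 1

Put

$$A_t=I-F_t=(I+L_{t+1}+F_{t+1})^{-1},\qquad B_t=I-P_{t+1}=(I+L_t+P_t)^{-1}.$$

Both are positive definite contractions. We have $M_t=B_t^{-1}-A_t$ and $M_{t+1}=A_t^{-1}-B_t$, which give

$$M_{t+1}A_t=B_tM_t,\qquad M_t-A_tM_{t+1}A_t=M_tB_tM_t.\tag{3}$$

If $M_tv=0$, then $L_tv=F_tv=0$. Hence $A_tv=v$, and $M_{t+1}v=0$ by (3). Going around the ring shows that $v$ is a common null vector. So $M_t\succ0$.

**Part 2.** Fix $t$ and write $G=G_t$ and $G'=G_t'$. By (3), $A_tG_t=G_{t+1}B_t$. Let $W_tH$ be the polar decomposition of this matrix. Then

$$H^2=G_tA_t^2G_t,\qquad W_tH^2W_t^*=G_{t+1}B_t^2G_{t+1}.$$

Also $0\preceq I-A_t^2\preceq2F_t\preceq2M_t$, and likewise $0\preceq I-B_t^2\preceq2M_{t+1}$. Therefore

$$0\preceq G^2-H^2\preceq2G,\qquad0\preceq G'^2-H^2\preceq2G'.\tag{4}$$

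In particular, $H^2\preceq G^2$ and $(G-I)^2\preceq H^2+I\preceq(H+I)^2$. Operator monotonicity of the square root gives $0\preceq G-H\preceq2I$. The same holds for $G'$, which proves Part 2.

Since $(W_t-A_t)G=W_t(G-H)$, we also obtain $\|(W_t-A_t)(I+G)\|\le4$. By (2),

$$|(W_t-A_t)v|\le4|v|_t.\tag{5}$$

**Part 3.** Let $Y=G'^2-G^2$ and $Z=2(G+2I)$. By (4) and Part 2, $\pm Y\preceq Z$. Thus $Y=Z^{1/2}KZ^{1/2}$ with $\|K\|\le1$.

Let $\Pi'=1_{[0,\alpha]}(G')$, $\Pi=1_{[\beta,\infty)}(G)$ and $X=\Pi'\Pi$. Then

$$X=G'^2XG^{-2}-\Pi'Y\Pi G^{-2}.$$

The first term has norm at most $\|X\|/4$. For the second, we use

$$\|\Pi'Z^{1/2}\|^2\le2(\alpha+4)\le10\alpha,\qquad\|Z^{1/2}G^{-2}\Pi\|^2\le4\beta^{-3}.$$

Hence $\|X\|\le\frac43\sqrt{40}\,\alpha^{1/2}\beta^{-3/2}$, as required. The argument is symmetric in $G$ and $G'$.

**Part 1.** Put $z_t=x_{t+1}-A_tx_t$. Expanding gives

$$z_t^*A_t^{-1}z_t=|x_{t+1}-x_t|^2+x_{t+1}^*(L_{t+1}+F_{t+1})x_{t+1}-x_t^*F_tx_t.$$

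The terms with $F$ telescope, so

$$S(x)=\sum_tz_t^*A_t^{-1}z_t\ge\sum_t|z_t|^2.\tag{6}$$

As $F_tx_t=z_t-(x_{t+1}-x_t)$, we get $\sum|F_tx_t|^2\le4S(x)$. Reversing time gives $\sum|P_tx_t|^2\le4S(x)$. Since $L_t\preceq I+M_t$,

$$|v|_t=|(I+M_t)^{-1/2}M_tv|\le|P_tv|+|F_tv|+|L_t^{1/2}v|.$$

Thus $\sum|x_t|_t^2\le25S(x)$. Together with (5) and (6), this bounds the right side of Part 1 by a multiple of $S(x)$.

For the converse, diagonalizing $M_t$ shows that

$$|v|_t^2=\min_{p+q=v}\big(|M_tp|^2+q^*M_tq\big).$$

By (3), $|M_{t+1}A_tp|\le|M_tp|$ and $q^*A_tM_{t+1}A_tq\le q^*M_tq$. Hence $|A_tv|_{t+1}\le|v|_t$. Moreover, $A_t^{-1}\preceq I+M_{t+1}\preceq2I+\mu(G_{t+1})$. So (6) gives

$$S(x)\le\sum_t\Big(2|z_t|^2+\big(|x_{t+1}|_{t+1}+|x_t|_t\big)^2\Big).$$

Finally, $|z_t|\le|x_{t+1}-W_tx_t|+4|x_t|_t$ by (5). ∎

### A.2 Moving Subspaces

**Lemma 2.** *Let $E_a,\dots,E_b$ be orthogonal projections of equal rank, with $a<b$.*

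1. *Any basis $V_a$ of $E_a$ extends to bases $V_t$ of $E_t$ such that $|(V_{t+1}-V_t)^*v|\le2|(E_{t+1}-E_t)v|$ for all $v$.*
2. *Any bases $X_a$ of $E_a$ and $X_b$ of $E_b$ can be joined, after possibly negating one column of $X_b$, by bases $X_t$ of $E_t$ with*
$$\|X_{t+1}-X_t\|\le2\|E_{t+1}-E_t\|+\pi/(b-a).$$

*Proof.* Using a polar decomposition, choose $V_{t+1}$ so that $K=V_{t+1}^*V_t\succeq0$. Then

$$(V_{t+1}-V_t)^*v=V_{t+1}^*(I-E_t)v-(I-K)V_t^*v.$$

The first term has norm $|E_{t+1}(E_{t+1}-E_t)v|$. Since $(I-K)^2\preceq I-K^2=V_t^*(I-E_{t+1})V_t$, the second has norm at most $|(I-E_{t+1})(E_t-E_{t+1})v|$. This proves Part 1.

For Part 2, start from $V_a=X_a$. In the real case, use the sign change to make $\det(V_b^*X_b)=1$. Then $V_b^*X_b=e^Z$ with $Z^*=-Z$ and $\|Z\|\le\pi$. Take $X_t=V_te^{(t-a)Z/(b-a)}$. ∎

In the rest of A.2 and in A.3, assume that there is no common null vector. We remove $W_t$ by a change of coordinates. Let $O_0=I$, $O_{t+1}=W_tO_t$ and $R=O_T^*$. For $0\le t\le T$, put $y_t=O_t^*x_t$, and rename $O_t^*G_tO_t$ as $G_t$. Lemma 1 becomes

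$$S(x)\asymp\sum_{t=0}^{T-1}\big(|y_{t+1}-y_t|^2+|y_t|_t^2\big),\qquad y_T=Ry_0,\quad G_T=RG_0R^*.\tag{7}$$

Its Parts 2 and 3 now hold with $G_t'=G_{t+1}$.

Let $g_1(t)\ge\dots\ge g_N(t)$ be the eigenvalues of $G_t$. By Weyl's inequality, they are $2$-Lipschitz on $\mathbb Z_T$. Fix corresponding orthonormal eigenvectors $e_k(t)$, with $e_k(T)=Re_k(0)$. Call a projection *leading at $t$* if its range is spanned by an initial segment of the $e_k(t)$. An example is $\Gamma_t(\theta)=1_{(\theta,\infty)}(G_t)$.

**Lemma 3.** *There is an absolute $\Theta\ge7$ with the following property. If $0\le a<b\le T$ and $\theta\ge\Theta(b-a)$, there are projections $\Pi(t)$, $a\le t\le b$, of constant rank and leading at $a$ and $b$, such that*

$$\Gamma_t(2\theta)\preceq\Pi(t)\preceq\Gamma_t(\theta),\qquad\|\Pi(t+1)-\Pi(t)\|\lesssim\frac1{b-a}.$$

*Proof.* Let $(u,v)$ be either $(\theta,1.2\theta)$ or $(1.8\theta,2\theta)$, and let $c$ be its midpoint. Let $\psi$ be a smooth bump supported in $(u,v)$ and equal to one near $c$, obtained by dilating a fixed function by $\theta$. The function $\chi=(1-\psi^2)1_{(c,\infty)}$ is also smooth. Put

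$$X_t=\chi(G_t)+\psi(G_t)\,\Gamma_a(c)\,\psi(G_t),$$

so that $X_a=\Gamma_a(c)$.

If $\varphi'$ is smooth and compactly supported, Fourier inversion and the bound $\|e^{i\xi G'}-e^{i\xi G}\|\le|\xi|\|G'-G\|$ give

$$\|\varphi(G')-\varphi(G)\|\lesssim\|\widehat{\varphi'}\|_{L^1}\|G'-G\|.$$

Hence $\|X_{t+1}-X_t\|\le C_1/\theta$ for an absolute $C_1$. Taking $\Theta\ge4C_1$ ensures that $\|X_t-X_a\|\le1/4$.

The Riesz projection of $X_t$ for the circle $|\zeta-1|=1/2$ therefore has constant rank and changes by $O(1/\theta)$ per step. It lies between $\Gamma_t(v)$ and $\Gamma_t(u)$, because $X_t$ is the identity on the range of $\Gamma_t(v)$ and vanishes on the kernel of $\Gamma_t(u)$. The two choices of $(u,v)$ give projections $\Pi^\pm$ with

$$\Gamma_t(2\theta)\preceq\Pi^-(t)\preceq\Gamma_t(1.8\theta)\preceq\Gamma_t(1.2\theta)\preceq\Pi^+(t)\preceq\Gamma_t(\theta).$$

Let $r=\operatorname{rank}\Gamma_a(1.5\theta)$. Eigenvalues move by at most $2(b-a)<0.3\theta$. So at both $t=a$ and $t=b$, the leading projection $\Lambda_t$ of rank $r$ lies between $\Pi^-(t)$ and $\Pi^+(t)$.

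Apply Lemma 2(2) to $\Pi^+-\Pi^-$, with end bases whose first $r-\operatorname{rank}\Pi^-$ columns span the range of $\Lambda_t-\Pi^-(t)$. Let $\Pi(t)$ be $\Pi^-(t)$ plus the projection onto those columns at time $t$. ∎

### A.3 A Frame Adapted to All Scales

**Lemma 4.** *There are unitary matrices $U_0,\dots,U_T$ and an integer $0\le r\le N$ with the following properties. Write $V_t$ for the first $r$ columns of $U_t$, and $z$ for the first $r$ entries of a vector $f$. For $0\le t<T$:*

- *(a)* $\|(U_{t+1}-U_t)^*(I+G_t)\|\lesssim1$.
- *(b)* $|U_tf|_t^2\asymp|V_tz|_t^2+\sum_{k>r}\mu(g_k(t))|f_k|^2$.
- *(c)* $|V_tz|_t\le|z|/T$, *and* $g_k(t)\lesssim T$ *for* $k>r$.
- *(d)* $U_T^*RU_0=\Xi\oplus\operatorname{diag}(\sigma_{r+1},\dots,\sigma_N)$, *with $\Xi$ unitary and $\sigma_k=\pm1$.*

*Proof.* **Cuts.** Put $m=\lceil\log_2T\rceil$ and $\theta_j=2^j\Theta$. For $1\le j\le m$, the points $\lfloor nT2^{j-m}\rfloor$ divide $[0,T]$ into closed *cells of level $j$*. Their lengths lie in $[2^{j-1},2^j]$. The grids are nested, and level $m$ has a single cell.

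On each cell of level $j$, Lemma 3 gives projections with

$$\Gamma_t(\theta_{j+1})\preceq\Pi_j(t)\preceq\Gamma_t(\theta_j),\qquad\|\Pi_j(t+1)-\Pi_j(t)\|\lesssim2^{-j}.\tag{8}$$

Their rank $r_j$ may depend on the cell. At a grid point, level $j$ can have two projections. Both are leading, so they are nested. Projections of different levels are nested by (8). Thus all the projections at time $t$, together with $\Gamma_t(\theta_1)$, form a chain.

Choose a provisional unitary $U_t$ so that each member of this chain projects onto an initial set of its columns. For $k>\operatorname{rank}\Gamma_t(\theta_1)$, take column $k$ to be $e_k(t)$. At $t=0$ and $t=T$, take all the columns to be the $e_k(t)$.

**Interpolation.** On a cell of level $1\le j<m$, the columns $r_{j+1}<k\le r_j$ form a basis of $\Pi_j-\Pi_{j+1}$. Call them *band $j$*. Keep them at the two ends of the cell, and replace them at interior times using Lemma 2(2).

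These replacements do not conflict. If $t$ is interior to a cell of level $j$, then $\Pi_j(t)$ is unique, and the bands of lower level at $t$ use only columns $k>r_j$.

Put $r=r_m$, and replace the first $r$ columns by the bases $V_t$ of $\Pi_m(t)$ given by Lemma 2(1). Finally, move forward in time. Whenever Lemma 2(2) asks for a sign change, apply it to that column at that time and at all later times. Common column signs do not affect later increments. Now (d) holds, and (c) follows from (8) with $j=m$.

**Proof of (a).** Fix a step $(t,t+1)$ and use the cells that contain it. Let $U^j$ denote band $j$, and let $U^0$ denote the columns $k>r_1$. For $0\le j<m$ we have

$$\|U^j_{t+1}-U^j_t\|\lesssim2^{-j},\tag{9}$$

trivially so when $j=0$. For $s=t,t+1$, the range of $U_s^j$ lies in the spectral subspace of $G_s$ for $(\theta_j,\theta_{j+2}]$, or for $[0,\theta_2]$ when $j=0$.

Put $\Delta_0=1_{[0,\theta_1]}(G_t)$ and $\Delta_i=1_{(\theta_i,\theta_{i+1}]}(G_t)$ for $i\ge1$. We claim that

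$$2^i\,\|(U^j_{t+1}-U^j_t)^*\Delta_i\|\lesssim2^{-|i-j|/2}.$$

If $|i-j|\le2$, this follows from (9). Otherwise $(U_t^j)^*\Delta_i=0$, and Lemma 1(3) bounds $\|(U_{t+1}^j)^*\Delta_i\|$. The bound is $O(2^{j/2-3i/2})$ for $i\ge j+3$ and $O(2^{i/2-3j/2})$ for $i\le j-3$. This proves the claim.

Since $\|(I+G_t)\Delta_i\|\lesssim2^i$, Schur's test applied to the matrix of block norms proves (a) for the columns $k>r$.

For the first $r$ columns, Lemma 2(1) reduces the task to bounding

$$\sum_i2^i\,\|(\Pi_m(t+1)-\Pi_m(t))\Delta_i\|.$$

The terms with $i\le m+1$ are $O(2^{i-m})$ by (8). For $i\ge m+2$, the norm equals $\|(I-\Pi_m(t+1))\Delta_i\|$, so the term is $O(2^{(m-i)/2})$ by Lemma 1(3). The sum is bounded.

**Proof of (b).** Split $v=U_tf$ into the pieces

$$v_*=\Delta_0v,\qquad v_0=(\Gamma_t(\theta_1)-\Pi_1)v,\qquad v_j=(\Pi_j-\Pi_{j+1})v\ \ (1\le j<m),\qquad v_m=V_tz.$$

Each piece corresponds to a set of columns of $U_t$. For $j<m$, the piece $v_j$ has spectral support in $(\theta_j,\theta_{j+2}]$, where $\mu\asymp4^{-j}$. Comparing ranks in (8) puts $g_k(t)$ in the same interval for each of its columns $k$. Hence, summing over those columns,

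$$|v_j|_t^2\asymp4^{-j}|v_j|^2\asymp\sum_k\mu(g_k(t))|f_k|^2.$$

For $v_*$, the first and last expressions are equal, since its columns are eigenvectors. It remains to show that $|v|_t^2\asymp|v_*|_t^2+\sum_{j\le m}|v_j|_t^2$.

Pieces $v_j$ whose indices have the same parity have disjoint spectral supports. This gives "$\lesssim$", with constant 3.

Conversely, $|v_*|_t\le|v|_t$, and $|v_j|\le|(\Delta_j+\Delta_{j+1})v|$ for $j<m$. Hence $\sum_{j<m}|v_j|_t^2\lesssim|v|_t^2$. The parity bound then gives $|v-v_m|_t\lesssim|v|_t$, and so $|v_m|_t\lesssim|v|_t$. ∎

### A.4 Proof of Theorem 1

The common kernel of the snapshots splits off from $S$ exactly. A constant basis of it gives channels with $\mu_k=0$ and $\sigma_k=1$. We may therefore assume that this kernel is zero.

Put $f(t)=U_t^*y_t$, with $U_t$ from Lemma 4. Then

$$f(t+1)-f(t)=U_{t+1}^*(y_{t+1}-y_t)+(U_{t+1}-U_t)^*y_t.$$

The last term has norm $O(|y_t|_t)$ by (a) and (2). Thus (7), (b) and (d) give

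$$S(x)\asymp S_0(z)+\sum_{k>r}q_k(f_k),\qquad S_0(z)=\sum_{t<T}\big(|z_{t+1}-z_t|^2+|V_tz_t|_t^2\big).$$

Here $\mu_k=\mu\circ g_k$ and $z_T=\Xi z_0$. It remains to decouple $S_0$.

Let $\mathcal K=\ker(\Xi+I)$. Let $\Omega$ be the identity on $\mathcal K$ and the principal $T$-th root of $\Xi$ on $\mathcal K^\perp$. It is real when $\Xi$ is real, and $\|I-\Omega\|\le\pi/T$. The sequence $w_t=\Omega^{-t}z_t$ is periodic in $\mathcal K^\perp$ and antiperiodic in $\mathcal K$. Also

$$|z_{t+1}-z_t|=|w_{t+1}-\Omega^*w_t|=|(w_{t+1}-w_t)+(I-\Omega^*)w_t|.$$

The $T$-th root of unity nearest to any eigenvalue of $\Omega^*$ is 1. Expanding the periodic part in eigenvectors of $\Omega$ and in Fourier modes therefore gives

$$\sum_t|(I-\Omega^*)w_t|^2\le\sum_t|z_{t+1}-z_t|^2.$$

It follows that

$$S_0(z)\asymp\sum_t\big(|w_{t+1}-w_t|^2+w_t^*Y_tw_t\big),\tag{10}$$

where $w^*Y_tw=|(I-\Omega^*)w|^2+|V_t\Omega^tw|_t^2$. By (c), $\|Y_t\|\lesssim T^{-2}$.

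Let $\bar w\in\mathcal K^\perp$ be the time average of the periodic part of $w$. All frequencies of $w-\bar w$ have modulus at least $\pi/T$, so

$$\sum_t|w_t-\bar w|^2\lesssim T^2\sum_t|w_{t+1}-w_t|^2.$$

Consequently, for any $Y_t\succeq0$ of norm $O(T^{-2})$, the right side of (10) is comparable to $\sum_t(|w_{t+1}-w_t|^2+\bar w^*Y_t\bar w)$. This expression does not change if every $Y_t$ is replaced by $\bar Y$, the compression of their average to $\mathcal K^\perp$, extended by zero. So (10) also holds with $Y_t=\bar Y$.

Let the columns of a unitary $Q$ consist of a basis of $\mathcal K$ and eigenvectors of $\bar Y$ in $\mathcal K^\perp$. Replace $V_t$ by $V_t\Omega^tQ$. The first $r$ channels now have constant potentials and signs $\pm1$. In the original coordinates, the frame is $O_tU_t$ for $0\le t<T$. ∎

### A.5 Proof of Theorem 2

By Theorem 1, it suffices to diagonalize each $q=q_k$ up to absolute constants. We then rescale $D$ by an absolute constant. If the potential is constant, $q$ is diagonalized exactly by the modes $e^{i\omega t}$ with $e^{i\omega T}=\sigma$, or by their real and imaginary parts. So let the potential be $\mu(g(t))$, where $g$ is $2$-Lipschitz and $g\lesssim T$.

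**Windows.** Bisect $\{0,\dots,T-1\}$ repeatedly, as evenly as possible. Stop at an interval $\mathcal I$ when $|\mathcal I|=1$ or $|\mathcal I|\le\min_{\mathcal I}g$.

If a window $\mathcal I$ has a parent, the parent has length at most $3|\mathcal I|$ and failed the test. Hence $g\le9|\mathcal I|$ on $\mathcal I$. If there is no parent, then $g\lesssim T=|\mathcal I|$. In both cases $|\mathcal I|\asymp1+g(t)$ on $\mathcal I$, so windows that are adjacent on the ring have comparable lengths.

Put $\mu_{\mathcal I}=|\mathcal I|^{-2}$ if $|\mathcal I|\ge2$, and $\mu_{\mathcal I}=\mu(g(t))$ if $\mathcal I=\{t\}$. Then $\mu(g(t))\asymp\mu_{\mathcal I}\gtrsim|\mathcal I|^{-2}$ on $\mathcal I$.

**Folding.** Consider a junction $(b-1,b)$ between two windows of length at least two. Let $\rho$ be half the smaller length, rounded down. For $0\le s<\rho$, rotate the pair

$$p_s=\big(f(b-1-s),\,f(b+s)\big)$$

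through the angle $\frac\pi4(1-s/\rho)$. At the junction that closes the ring, use $f(T+s)=\sigma f(s)$. All the pairs are disjoint, so the resulting map $f\mapsto\tilde f$ is unitary. We claim that

$$q(f)\asymp\sum_{\mathcal I}\Big(\sum_{t,\,t+1\in\mathcal I}|\tilde f(t+1)-\tilde f(t)|^2+2|\tilde f(\max\mathcal I)|^2+\mu_{\mathcal I}\sum_{t\in\mathcal I}|\tilde f(t)|^2\Big).\tag{11}$$

The total potential terms on the two sides are comparable, because rotations mix only points of comparable potential. The other terms fall into four groups.

- At a folded junction, $|f(b)-f(b-1)|^2=2|\tilde f(b-1)|^2$ exactly.
- At an unfolded junction, both windows have bounded length. Both of these terms are then bounded by a multiple of the adjacent potential terms.
- The two edges joining consecutive pairs contribute $|p_{s+1}-p_s|^2$. Folding changes $|p_{s+1}-p_s|$ by at most $\pi|p_s|/(4\rho)$.
- On any remaining edge, each endpoint is unchanged or belongs to an outermost pair $p_{\rho-1}$. In the second case its value changes by at most $\pi|p_{\rho-1}|/(4\rho)$.

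On the windows concerned, $\rho^{-2}\asymp\mu_{\mathcal I}$. So the squared errors sum to at most a constant times the potential term, which proves (11).

On a window of length $n$, the summand in (11) is diagonalized by the DCT-IV vectors

$$\sqrt{2/n}\,\cos\big(\omega(s+\tfrac12)\big),\qquad\omega=\pi(l+\tfrac12)/n,\qquad0\le s,l<n.$$

Indeed, these vectors are even about $s=-\frac12$ and odd about $s=n-\frac12$. The eigenvalues are $2-2\cos\omega+\mu_{\mathcal I}$. This proves the spectral bound.

**Computational Complexity.** Applying the frame costs $O(N^2T)$. Each time transform costs $O(T\log T)$ by the FFT.

To construct the transform, we first solve (1) without iteration. The sequences with $x_{t+1}=A_tx_t$ satisfy

$$x_{t+1}=(2I+L_t)x_t-x_{t-1}.$$

They decay exponentially as $t\to+\infty$, by the second identity in (3) and periodicity. By time reversal, the sequences with $x_t=B_tx_{t+1}$ satisfy the same recurrence and decay exponentially as $t\to-\infty$.

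Each family has dimension $N$. So the stable and unstable subspaces of the $2N\times2N$ transfer matrix over one period are $\{(v,A_0v)\}$ and $\{(B_0v,v)\}$. Schur decompositions give $A_0$ and $B_0$, and (1) then gives all the $F_t$ and $P_t$. This costs $O(N^3T)$.

The remaining steps use a bounded number of matrix products and decompositions for each time and each of the $O(\log T)$ levels. ∎

## B Proofs for Section 6

**Proof of Corollary 1.** Part 1 is the min-max principle.

For Part 2, $d_{n+1}|x-\hat x|^2\le(\Psi x)^*D\,\Psi x\le S(x)$, and we apply Part 1. Given any $n$-dimensional subspace, some nonzero $x$ in the span of the first $n+1$ eigenvectors is orthogonal to it. This $x$ has $\lambda_{n+1}|x|^2\ge S(x)$.

For Part 3, let $K$ be the precision matrix in transform coordinates, and let $D'=\gamma D+\eta I$. Then $D'\preceq K\preceq CD'$. The error of the filter is

$$\operatorname{tr}\big(D'^2(I+D')^{-2}K^{-1}\big)+\operatorname{tr}(I+D')^{-2}\le\operatorname{tr}(I+D')^{-1}\le C\operatorname{tr}(I+K)^{-1}.$$

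The last trace is the error of the posterior mean. ∎

**Proof of Corollary 2.** Write $S_c$ for the weighted energy. It suffices to find a frame with

$$S_c(x)\asymp\sum_kS_c(x^{(k)}),\tag{12}$$

since each summand can then be diagonalized exactly.

First let $c_t=1/n_t$ with positive integers $n_t$. Insert $n_t-1$ zero snapshots between times $t$ and $t+1$, and apply Theorem 1. Minimize both sides over the signal values at the inserted times. The left side becomes $S_c(x)$. The right side remains a sum of forms in the separate channels. Testing on $x^{(k)}$ shows that the $k$-th form is comparable to $S_c(x^{(k)})$, which gives (12).

Rescaling the snapshots handles $c_t=\gamma/n_t$ for any $\gamma>0$. Such weight vectors are dense in $[0,\infty)^T$. The set of frames is compact and the constants are uniform, so (12) passes to the limit. ∎

**Proof of Proposition 1.** The vectors $\Psi x^{(k)}$ have disjoint supports and sum to $\Psi x$. So distortion $\kappa$ implies

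$$\sum_kS(x^{(k)})\le\kappa\,S(x).\tag{13}$$

*Part 1.* Alternate the paths $1\text{–}2\text{–}3$ and $2\text{–}1\text{–}3$, with edge weights $\varepsilon$. Both Laplacians have eigenvalues $0,\varepsilon,3\varepsilon$. Nonconstant unit eigenvectors of different paths have inner product at most $\sqrt3/2$ in modulus.

Let $x\ne0$ be constant in time and orthogonal to the all-ones vector. Then $S(x)\le3\varepsilon|x|^2$. On the other hand,

$$|x^{(k)}_{t+1}-x^{(k)}_t|^2\ge\Big(1-\tfrac{\sqrt3}2\Big)\Big(|x^{(k)}_{t+1}|^2+|x^{(k)}_t|^2\Big).$$

Thus (13) gives $\kappa\ge(2-\sqrt3)/(3\varepsilon)\ge1/(12\varepsilon)$.

*Part 2.* Place one unit edge at time zero, and leave the other snapshots empty. For $\eta>0$, the $(t,t)$ block of $\Psi^*(D+\eta I)^{-1}\Psi$ has eigenvalues independent of $t$, because all DFT entries have the same modulus. So the least eigenvalue of the $(t,t)$ block of $(L_{\mathcal J}+\eta I)^{-1}$ varies with $t$ by a factor of at most $\kappa$.

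As $\eta\to0$, this block diverges in the direction $(1,1)$. In the direction $(1,-1)$, it tends to $\frac12+t(T-t)/T$, the resistance to ground on a ring grounded at time zero through conductance 2. Comparing $t=0$ with $t=T/2$ gives $\kappa\ge1+T/2$.

*Part 3.* Take three vertices. Let all snapshots be empty except the last, which has a single edge with incidence vector $b$. The signals of zero energy are the constants $x_t=v$ with $v\perp b$.

If the distortion is finite, (13) shows that the channel parts of these signals also have zero energy. So each column of $U_0$ is orthogonal or parallel to $b$, and one of them is parallel. No unitary $U_0$ has this property for both $b=(1,-1,0)$ and $b=(0,1,-1)$.

*Part 4.* Suppose the infimum is one. By compactness, some frame satisfies (13) with $\kappa=1$. The two quadratic forms in (13) have the same trace, so they are equal. Hence all the matrices $U_t^*L_tU_t$ and $U_{t+1}^*U_t$ are diagonal. The snapshots then share an eigenbasis, and so they commute. ∎
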